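# One Partial Model for All Bounded Fault Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When model-based diagnosis has no model to work with, one can try to learn it by switching components off and observing the outcome. Even if the system is monotone and at most $k$ minimal sets of components produce the outcome, finding them all can take exponentially many trials. We show that a much cheaper partial model serves almost as well, and that it can be learned before the fault distribution is known.

Suppose that $k$ is given, and that each component $v$ is faulty with probability between known bounds $0<p_v\le q_v<1$, whatever the state of the others. The faults may otherwise be arbitrarily dependent. Let $\gamma=\max_v \ln p_v/\ln q_v$. A randomized depth-first search finds one list of minimal sets that captures a $1-\varepsilon$ fraction of the probability of the outcome, however rare, under all such priors simultaneously. For fixed $\gamma$, its expected number of trials and runtime are $k^{\gamma+1}/\varepsilon^{\gamma}$, up to a factor polynomial in the number of components and in $\sum_v\ln(1/p_v)$. With $k^{\gamma}$ trials, up to the same factor, it finds every set that has a constant posterior share under some such prior. We prove that either task needs $k^{\gamma-o(1)}$ trials, even for a single known prior.

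## 1 INTRODUCTION

Suppose that a robot fails to kick a ball. To explain this, a diagnoser needs to know which combinations of broken servos prevent a kick. If no description of the robot is available, these combinations can be learned in advance, by disabling some servos and attempting the action. Sadov *et al.* (2010) proposed this approach to model-based diagnosis (MBD). They sought a partial but useful model, obtained in few trials and reasonable time.

Their algorithms look for *all* the minimal sets of components that produce an outcome. As we recall in Section 2, no algorithm can do this in a number of trials polynomial in the number of components and the number of sets. A tractable model must therefore leave some sets out.

It is natural to leave out improbable sets, but this raises three difficulties. First, a failure is a rare event, and a diagnoser conditions on it. The error of the model must be small relative to the probability of that event. Second, identification takes place before deployment, when fault rates are known only roughly. Third, faults are often dependent.

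In this paper we overcome all three for monotone systems, given an upper bound $k$ on the number of minimal sets and crude bounds on the conditional fault probabilities. The cost is governed by the *spread* $\gamma$ of these bounds on a logarithmic scale. For instance, if every servo breaks with probability between $10^{-4}$ and $10^{-2}$, whatever happens to the other servos, then $\gamma=2$. Our algorithm receives neither a prior nor samples from one. With probability at least $0.9$, its output is accurate for every prior within the bounds.

Table 1 summarizes the results. The *share* of a minimal set, defined in Section 3, is the posterior probability attributed to it.

| Task | Trials that suffice | Trials required |
|---|---|---|
| Find every set with share at least $1/2$ under some prior | $k^{\gamma}$ | $k^{\gamma-o(1)}$ |
| Find every set with share at least $1/k$ under some prior | $k^{\gamma+1}$ | $k^{\gamma+1-o(1)}$, if $\gamma>1$ |
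| Capture $1-\varepsilon$ of the posterior under every prior, for fixed $\varepsilon\le 1/2$ | $k^{\gamma+1}$ | $k^{\gamma-o(1)}$ |

Table 1: Worst-case bounds for monotone systems and priors of fixed spread $\gamma$. The upper bounds omit a factor polynomial in the number of components and in $\sum_v\ln(1/p_v)$. This factor is $k^{o(1)}$ on the instances used for the lower bounds.

The exponents in the first two rows are thus optimal. In the last row a gap of a factor $k$ remains.

## 2 RELATED WORK

Identifying all the minimal sets is the problem of learning a monotone DNF formula from membership queries. Angluin (1988) showed that it is exponentially hard. Split $n$ components into pairs, make each pair a minimal set, and add one hidden set with one member from each pair. Only a trial of exactly the hidden set reveals it, so $\Omega(2^{n/2})$ trials are needed although $k=n/2+1$. In particular, the bound $O(kn^2\log n)$ stated in Theorem 6 of Sadov *et al.* (2010) cannot hold in general. Later exact algorithms are exponential in the size or the number of the sets (Angluin and Chen, 2006; Abasi *et al.*, 2014), or restrict how the sets overlap (Balkanski *et al.*, 2022). We restrict neither sizes nor overlaps.

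Approximate learning is also related. Valiant (1984) learns monotone DNF from queries and random examples, with a guarantee for the distribution that supplied the examples. De *et al.* (2015) learn DNF to relative error in quasi-polynomial time from uniformly random satisfying assignments. In our setting no examples are available, and one model must serve a whole class of distributions. This class is a biased form of the locally smooth distributions of Awasthi *et al.* (2013). Within MBD, de Kleer (1990) used crude probability estimates to guide diagnosis from a given model.

A third related problem is estimating the probability of a rare failure. Karp and Luby (1983) solve it when the minimal sets are listed. Without a list, a common method is *splitting*, which simulates a random process and clones its promising runs. It has been applied to independent network faults (Murray *et al.*, 2013) and to a specified model of dependent faults (Botev *et al.*, 2012). These methods estimate a probability under one known prior.

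Our algorithm borrows from this tradition. It is a splitting scheme driven by an importance function (see Dean and Dupuis, 2009). Giving each class of search nodes its own budget is the idea of stratified tree sampling (Chen, 1992). Branching just fast enough to keep a target alive is the idea of recursive contraction (Karger and Stein, 1996). Lemma 3 is a probabilistic analogue of the best-case scenario used in optimization with interval data (Yaman *et al.*, 2001). Our contributions are the choice of importance function, the proof that it works for all bounded priors at once, and the lower bounds.

## 3 USEFUL PARTIAL MODELS

A *system* consists of a set of components $C=\{1,\dots,n\}$ and an unknown predicate $\Phi$ on its subsets, which we call *states*. A *trial* evaluates $\Phi$ on a state of our choice. A state $S$ is *activating* if $\Phi(S)$ is true.

**Assumption 1.** *The state $C$ is activating, and every superset of an activating state is activating.*

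Let $\mathcal M$ be the family of minimal activating sets. We are given a number $k$ with $|\mathcal M|\le k$, and we may assume that $k\le 2^n$.

There are two readings of $\Phi$. In that of Sadov *et al.* (2010), $S$ is the set of enabled components and $\Phi(S)$ says that an action succeeds. In the diagnostic reading, $S$ is the set of *disabled* components and $\Phi(S)$ says that the action *fails*. Then $\mathcal M$ consists of the minimal diagnoses of the failure. For a robot that can kick with either leg, such a diagnosis contains one servo from each leg. Our results hold in both readings, with $k$ bounding the corresponding family.

For every component $v$ we are also given numbers $0<p_v\le q_v<1$.

**Definition 1** (admissible prior)**.** *A distribution $\mu$ of a random state $X$, with full support, is* admissible *if, for every component $v$ and every $S\subseteq C\setminus\{v\}$,*

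$$p_v\le \Pr_\mu\big[v\in X \mid X\setminus\{v\}=S\big]\le q_v .$$

*The* spread *of the bounds is $\gamma=\max_v \ln p_v/\ln q_v\ge 1$.*

By averaging, the same bounds hold conditionally on any nonempty event determined by the components other than $v$. After clearing denominators the constraints are linear in $\mu$, so a mixture of admissible priors is admissible.

**Definition 2** (useful partial model)**.** *A* partial model *is a list $L\subseteq\mathcal M$. It is* $\varepsilon$-useful *if, for every admissible prior $\mu$,*

$$\Pr_\mu\big[X\text{ contains a member of }L \mid \Phi(X)\big]\ge 1-\varepsilon .$$

An activating state may contain several minimal sets, so we need a rule that attributes it to one of them. Order the states lexicographically by their indicator vectors, and let $\sigma(S)$ be the first activating subset of an activating state $S$. Then $\sigma(S)\in\mathcal M$, and

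$$\sigma(S)=R \text{ and } R\subseteq S'\subseteq S \quad\text{imply}\quad \sigma(S')=R. \tag{1}$$

Whenever we write $\sigma(S)=R$, it is understood that $S$ is activating.

**Definition 3** (share)**.** *The* share *of $R\in\mathcal M$ under $\mu$ is $\Pr_\mu[\sigma(X)=R\mid\Phi(X)]$. The set $R$ is* $\delta$-significant *if its share is at least $\delta$ under some admissible prior.*

Under each prior the shares sum to one. However the components are numbered, the share of $R$ is at least the posterior probability that $R$ is the only minimal set in $X$. Throughout, $\varepsilon,\delta\in(0,1]$.

## 4 THE MODEL IDENTIFICATION ALGORITHM

Put $w_v=\ln(1/p_v)$, $w(S)=\sum_{v\in S}w_v$ and $m=\lceil w(C)\rceil$. By the definition of the spread,

$$q_v\le e^{-w_v/\gamma}. \tag{2}$$

### 4.1 A Balanced Depth-First Search

The search starts at $C$ and removes components at random, in $m$ steps. It abandons a branch when a trial returns false. The difficulty is that small minimal sets survive random removal far more easily than large ones, although a large set may dominate under some admissible prior. We therefore choose the amount of branching so that each minimal set accounts for at most one node per level, in expectation. Three subroutines are used.

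**Subroutine 1.** *Thin(S) keeps each $v\in S$ independently with probability $e^{-w_v/m}$.*

**Subroutine 2.** *Shrink(S) scans the components of an activating state $S$ in increasing order, and removes each one whose removal leaves the state activating.*

**Subroutine 3.** *Round(x) returns $\lfloor x\rfloor$ or $\lceil x\rceil$ at random, with mean $x$.*

By Assumption 1, Shrink removes a component exactly when some activating subset of $S$ agrees with the earlier decisions and omits that component. Hence it returns $\sigma(S)$, using at most $n$ trials. The variance of $\xi=\mathrm{Round}(x)$ is at most $x$, so

$$\mathbb E[\xi(\xi-1)]\le x^2. \tag{3}$$

**Algorithm 1** Descend
(**input**: activating state $S$, depth $j$, weight $\omega$)

```
1: if j = m then return
2: S' ← Thin(S)
3: if Φ(S') = false then return
4: T ← Shrink(S')
5: insert T into Results
6: ω' ← exp(−(j+1)·w(T)/m)
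7: ξ ← Round(ω/ω')
8: for i = 1 to ξ do
9:     Descend(S', j+1, ω')
10: end for
```

**Algorithm 2** Identify
(**input**: components $C$, bounds $p_v$ and $q_v$, bound $k$, threshold $\delta$
**output**: partial model $Results$)

```
1: Results ← ∅
2: Q ← 4^γ · (k^(γ−1)/δ + δ^(−γ))
3: for i = 1 to ⌈8·m·Q·ln(10k)⌉ do
4:     Descend(C, 0, 1)
5: end for
6: return Results
```

All random choices are independent. A *run* is one execution of Descend$(C,0,1)$, including its recursive calls. Line 6 of Algorithm 1 computes the probability that $T$ survives $j+1$ thinnings. Line 7 makes more copies when that probability is small.

For example, let $\mathcal M=\{\{1\},\{2,3\}\}$ and $w_1=w_2=w_3=1$, so that $m=3$. If the first thinning leaves $\{1,2\}$, then $T=\{1\}$ and the search makes $e^{1/3}\approx1.40$ copies on average. If it leaves $\{2,3\}$, the search makes $e^{2/3}\approx1.95$ copies on average.

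### 4.2 Completeness

Let $X_0=C$ and $X_{j+1}=\mathrm{Thin}(X_j)$ be the chain without branching. A call of depth $j$ with state $S$ has weight

$$\omega_j(S)=e^{-j\,w(\sigma(S))/m}.$$

The first lemma relates a run to this chain.

**Lemma 1.** *Consider a call of depth $j$ with state $x_j$, and let $x_{j+1},\dots,x_i$ be activating states. The expected number of its descendants of depth $i$ that are reached through these states is*

$$\Pr[X_{j+1}=x_{j+1},\dots,X_i=x_i\mid X_j=x_j]\cdot\frac{\omega_j(x_j)}{\omega_i(x_i)} .$$

*Proof.* For $i=j+1$ this follows from lines 2 and 7. Over several steps the transition probabilities multiply and the ratios of weights telescope. □

Now fix a target $R\in\mathcal M$, and let $\rho_j=\Pr[R\subseteq X_j]=e^{-j\,w(R)/m}$. For $B\ge1$, call a path $(x_0,\dots,x_m)$ of the chain *$B$-good* if

$$\sigma(x_m)=R \qquad\text{and}\qquad \omega_j(x_j)\le B\rho_j \text{ for all } j.$$

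The search finds $R$ if good paths are common among the paths that retain $R$.

**Lemma 2.** *Let $g=\Pr[(X_0,\dots,X_m)\text{ is }B\text{-good}\mid R\subseteq X_m]$. A run inserts $R$ into $Results$ with probability at least $g/(4mB)$.*

*Proof.* We may assume that $g>0$. Let $Z$ count the calls of depth $m$ whose path from the root is $B$-good. If $Z>0$ then line 5 has inserted $R$. Every counted call has weight $\rho_m$, so Lemma 1 gives $\mathbb E Z=g$.

For a path $x=(x_0,\dots,x_j)$ of activating states, write $\Pr[x]$ for its probability in the chain. Let $H(x)$ be the expected number of counted calls in the subtree of one call with path $x$. By Lemma 1, for each $j$,

$$\sum_x\frac{\Pr[x]}{\omega_j(x_j)}H(x)=g,
\qquad
H(x)\le\frac{\rho_m}{\rho_j}\cdot\frac{\omega_j(x_j)}{\rho_m}=\frac{\omega_j(x_j)}{\rho_j}.$$

Two distinct counted calls have a last common ancestor, at some depth $j-1$. They lie below different copies of the same state $x_j$, and the subtrees of these copies are independent. By (3), the expected number of ordered pairs that separate at depth $j$ is at most

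$$\sum_x\frac{\Pr[x]}{\omega_{j-1}(x_{j-1})}\left(\frac{\omega_{j-1}(x_{j-1})}{\omega_j(x_j)}\right)^{2}H(x)^2
\le\sum_x\frac{\Pr[x]}{\omega_j(x_j)}H(x)\cdot\frac{\omega_{j-1}(x_{j-1})}{\rho_j}.$$

If $H(x)>0$, then $x$ is a prefix of a good path. Since $w(R)\le m$, the last factor is then at most $B\rho_{j-1}/\rho_j\le eB$. Summing over $j=1,\dots,m$ gives

$$\mathbb E Z^2\le(1+emB)\,g\le4mB\,g.$$

By the Cauchy–Schwarz inequality, $\Pr[Z>0]\ge(\mathbb E Z)^2/\mathbb E Z^2\ge g/(4mB)$. □

Next we eliminate the unknown prior. Let $Y$ contain each $v\in C\setminus R$ independently with probability $p_v$. For $y\subseteq C\setminus R$, put

$$F(y)=\max\big\{e^{w(R\setminus T)/\gamma}\;:\;T\in\mathcal M,\ T\subseteq R\cup y\big\}.$$

The function $F$ is increasing, and $F\ge1$ because $T=R$ is allowed. Define

$$u=\Pr[\sigma(R\cup Y)=R],\qquad K=\mathbb E F(Y)\ge1 .$$

Informally, $u$ measures how often $R$ receives the credit when it is present, and $K$ measures the strength of its competitors. Neither depends on the prior.

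**Lemma 3.** *Under every admissible prior, the share of $R$ is at most $u/K$.*

*Proof.* Let $X$ be drawn from an admissible prior, and let $Y'$ have the law of $X\setminus R$ given $R\subseteq X$. Reveal the components of $C\setminus R$ one at a time. Each belongs to $Y'$ with conditional probability at least $p_v$, so $Y$ and $Y'$ can be coupled with $Y\subseteq Y'$. By (1),

$$\Pr[\sigma(X)=R]=\Pr[R\subseteq X]\,\Pr[\sigma(R\cup Y')=R]\le u\Pr[R\subseteq X].$$

Now fix $y$, and let $T$ attain the maximum in $F(y)$. The event $\{T\cap R\subseteq X,\ X\setminus R=y\}$ implies $\Phi(X)$. Conditionally on this event, reveal the components of $R\setminus T$ one at a time. By (2), they all belong to $X$ with probability at most $\prod_{v\in R\setminus T}q_v\le1/F(y)$. Hence

$$\Pr[\Phi(X),\ X\setminus R=y]\ge F(y)\,\Pr[R\subseteq X,\ X\setminus R=y].$$

Summing over $y$ gives

$$\Pr[\Phi(X)]\ge\Pr[R\subseteq X]\;\mathbb E F(Y')\ge K\Pr[R\subseteq X].$$

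Dividing the bound on $\Pr[\sigma(X)=R]$ by this one proves the lemma. □

The main step is the following lemma. A competitor $T$ may be exponentially more likely than $R$ to survive thinning. We show that, on a path that retains $R$, such competitors tend to disappear before their advantage becomes large.

**Lemma 4.** *For $B=\max\{(4k)^{\gamma-1},(4K)^{\gamma}\}$, the probability $g$ of Lemma 2 is at least $u/2$.*

*Proof.* Give each component $v$ an independent exponential lifetime $\tau_v$ of rate $w_v$, and realize the chain as $X_j=\{v:\tau_v>j/m\}$. Let $Y_t=\{v\notin R:\tau_v>t\}$. Conditioning on $R\subseteq X_m$ does not affect the lifetimes outside $R$, and it gives $X_j=R\cup Y_{j/m}$. The set $Y_1$ has the law of $Y$.

For $T\in\mathcal M$, write $d_T=w(T\setminus R)$ and $r_T=w(R\setminus T)$. Call $T$ *dangerous* if $r_T-d_T>\ln B$. For a dangerous set, define a time and an event by

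$$t_T=\frac{\ln B}{r_T-d_T}\in(0,1),\qquad A_T=\{T\setminus R\subseteq Y_{t_T}\}.$$

Then $\Pr[A_T]=e^{-t_Td_T}$. If $T=\sigma(X_j)$, we have

$$\omega_j(X_j)/\rho_j=e^{(j/m)(r_T-d_T)}.$$

This can exceed $B$ only if $T$ is dangerous and $j/m>t_T$, in which case $A_T$ occurs. We claim that

$$\Pr\Big[\bigcup_{T\text{ dangerous}}A_T\Big]\le\frac12. \tag{4}$$

The dangerous sets with $t_Td_T>\ln(4k)$ contribute at most $1/4$ in total. List the remaining ones as $T_1,T_2,\dots$ in nondecreasing order of $t_T$, and abbreviate their parameters to $t_i,d_i,r_i,A_i$. Let $D_i$ be the event that no $l<i$ satisfies $T_l\setminus(R\cup T_i)\subseteq Y_1$. This event is independent of the lifetimes in $T_i$.

Suppose that $A_i$ occurs and $D_i$ does not. Then $A_l$ occurs for some $l<i$, because $t_l\le t_i<1$. So if $i$ is the first index for which $A_i$ occurs, then $D_i$ occurs too. It follows that

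$$\Pr\Big[\bigcup_iA_i\Big]\le\sum_i e^{-t_id_i}\Pr[D_i]. \tag{5}$$

On the other hand, $i$ is the first index with $T_i\setminus R\subseteq Y_1$ with probability exactly $e^{-d_i}\Pr[D_i]$. These events are disjoint, and on the $i$-th one $F(Y_1)\ge e^{r_i/\gamma}$. Therefore

$$\sum_i e^{r_i/\gamma-d_i}\Pr[D_i]\le K. \tag{6}$$

We compare (5) and (6) term by term. Since $t_id_i\le\ln(4k)$ and $(\gamma-1)\ln(4k)\le\ln B$,

$$d_i\Big(1-\frac1\gamma-t_i\Big)\le d_i\Big(1-\frac1\gamma\Big)(1-t_i)\le\frac{(1-t_i)\ln B}{\gamma t_i}.$$

Using $r_i=d_i+(\ln B)/t_i$, we obtain

$$\frac{r_i}{\gamma}-d_i+t_id_i=\frac{\ln B}{\gamma t_i}-d_i\Big(1-\frac1\gamma-t_i\Big)\ge\frac{\ln B}{\gamma}\ge\ln(4K).$$

Thus each term of (5) is at most $1/(4K)$ times the corresponding term of (6). The sum in (5) is at most $1/4$, which proves (4).

The path is $B$-good if no $A_T$ occurs and $\sigma(R\cup Y_1)=R$. Both events are preserved when lifetimes outside $R$ are shortened, the second by (1). The Harris inequality (Harris, 1960) states that two decreasing events of independent random variables are nonnegatively correlated. Hence $g\ge u/2$. □

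The completeness of the algorithm now follows.

**Theorem 1.** *Suppose that Assumption 1 holds and $|\mathcal M|\le k$. With probability at least $0.9$, the output of Algorithm 2 contains every $\delta$-significant set.*

*Proof.* Let $R$ be $\delta$-significant. Lemma 3 gives $K\le u/\delta$, and hence $u\ge\delta$. For the value of $B$ in Lemma 4,

$$\frac Bu\le\max\Big\{\frac{(4k)^{\gamma-1}}{\delta},\ \frac{4^\gamma u^{\gamma-1}}{\delta^\gamma}\Big\}\le Q .$$

By Lemmas 2 and 4, each run finds $R$ with probability at least $u/(8mB)\ge1/(8mQ)$. All the runs miss it with probability at most $1/(10k)$. The $\delta$-significant sets form a fixed family of at most $k$ sets, so a union bound completes the proof. □

### 4.3 Soundness and Complexity

**Theorem 2.** *Suppose that Assumption 1 holds and $|\mathcal M|\le k$. Every set returned by Algorithm 2 is a minimal activating set. The expected number of trials is*

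$$O\!\left(4^\gamma\,n\,m^2\log(2k)\left(\frac{k^\gamma}{\delta}+\frac{k}{\delta^\gamma}\right)\right).$$

*Counting real arithmetic operations and biased coin flips as unit steps, the runtime is $O(n)$ steps per trial. Apart from $Results$, the algorithm stores only a stack of depth $m+1$.*

*Proof.* Only outputs of Shrink are inserted, and these belong to $\mathcal M$. By Lemma 1, the expected number of calls of depth $j$ in one run is

$$\sum_{T\in\mathcal M}\frac{\Pr[\sigma(X_j)=T]}{\Pr[T\subseteq X_j]}\le k .$$

A call of depth less than $m$ makes at most $n+1$ trials, and a call of depth $m$ makes none and can be skipped. So a run makes at most $(n+1)km$ trials in expectation. Multiplying by the number of runs gives the bound. The claims on time and memory follow from the pseudocode, with $Results$ kept in a trie. □

**Corollary 1.** *Suppose that Assumption 1 holds and $|\mathcal M|\le k$. With $\delta=\varepsilon/k$, Algorithm 2 returns an $\varepsilon$-useful partial model with probability at least $0.9$. Its expected number of trials is*

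$$O\big(4^\gamma\,n\,m^2\log(2k)\cdot k^{\gamma+1}/\varepsilon^\gamma\big).$$

*Proof.* Suppose that the output contains every $\delta$-significant set. Under any admissible prior, each missing set has share less than $\varepsilon/k$. So $\sigma(X)$ is missing from the output with posterior probability at most $\varepsilon$. The number of trials follows from Theorem 2. □

## 5 LOWER BOUNDS

In this section we show that the spread must appear in the exponent. Fix $0<p\le q<1$ and take $p_v=p$ and $q_v=q$ for every component, so that $p=q^\gamma$. Asymptotic notation refers to an integer parameter $h\to\infty$.

We hide a *candidate* set behind a family of *blockers*. A trial that contains a blocker returns true and reveals nothing, while a trial that avoids all the blockers tests few candidates.

**Lemma 5.** *Let $U$ be a set of $n_0=2^{\lceil\sqrt h\rceil}$ components. Let $s,r,t$ be positive integers with $s,r\le h^{O(1)}$ and $n_0\le t\le2^{O(h)}$, and suppose that $\theta=(n_0/t)^{r/s}\ge2^{-O(h)}$. For large $h$ there are lists of $t$ blockers and $N=\lceil3n_0/\theta\rceil$ candidates, all subsets of $U$, such that:*

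*(a) every candidate has at most $r$ elements;*

*(b) a subset of $U$ that contains no blocker contains at most $2\theta N$ candidates;*

*(c) for each candidate $R$, every blocker has at least $s-h^{2/3}$ elements outside $R$, and every other candidate has at least $r-h^{2/3}$ elements outside $R$.*

*Proof.* Form each blocker from $s$ independent uniform draws from $U$, and each candidate from $r$ such draws. Then (a) holds.

Fix $S\subseteq U$. If $(|S|/n_0)^s\ge n_0/t$, then $S$ contains no blocker with probability at most $e^{-n_0}$. Otherwise each candidate lies in $S$ with probability at most $\theta$. By the Chernoff bound, more than $2\theta N$ of them do so with probability at most $e^{-\theta N/3}\le e^{-n_0}$. A union bound over the $2^{n_0}$ subsets shows that (b) fails with probability $o(1)$.

For (c), fix a candidate $R$ and another set in either list. Call a draw for that set *wasted* if it lands in $R$ or repeats an earlier draw. Each draw is wasted with conditional probability at most $(2r+s)/n_0$. So more than $h^{2/3}$ draws are wasted with probability at most

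$$\big((r+s)(2r+s)/n_0\big)^{h^{2/3}}=2^{-\Omega(h^{7/6})}.$$

There are only $2^{O(h)}$ such pairs of sets, so (c) also fails with probability $o(1)$. □

**Theorem 3.** *Fix $0<p\le q<1$ and let $\gamma=\ln p/\ln q$. Each of the following holds for infinitely many $k$, with $n=k^{o(1)}$ components. The bounds concern the worst-case expected number of trials of a randomized algorithm that is correct with probability at least $2/3$ on every system satisfying Assumption 1 and $|\mathcal M|\le k$.*

1. *There is a single admissible prior $\mu$, which may be given to the algorithm, for which each of these tasks needs $k^{\gamma-o(1)}$ trials:*
   - *finding a partial model that contains every set of share at least $1/2$ under $\mu$;*
   - *finding a partial model that captures half of the posterior under $\mu$;*
   - *estimating $\Pr_\mu[\Phi(X)]$ within a factor of $2$.*
2. *If $p<q$, finding a partial model that contains every $(1/k)$-significant set needs $k^{\gamma+1-o(1)}$ trials.*

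*Proof.* In each part we construct a system $\Phi_0$ and a list of sets $R$ that are not activating in $\Phi_0$. The system $\Phi_R$ is obtained by making $R$ and its supersets activating, so $R$ is minimal in $\Phi_R$. We verify two properties:

- No output is correct for both $\Phi_0$ and $\Phi_R$.
- Every non-activating state of $\Phi_0$ contains at most a fraction $\eta$ of the sets $R$.

These imply a lower bound of $1/(3\eta)$. Indeed, execute the algorithm on $\Phi_0$ and on $\Phi_R$ with the same random choices. By the first property, the executions differ with probability at least $1/3$. They can differ only if the execution on $\Phi_0$ tries a non-activating state that contains $R$. Averaged over $R$, this has probability at most $\eta$ times the expected number of trials on $\Phi_0$.

Write $\mu_R$ for the admissible prior with independent components, in which the members of $R$ have probability $q$ and all other components have probability $p$.

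*Part 1.* Apply Lemma 5 with

$$s=h^2,\qquad r=\lfloor\gamma(s-h^{3/2})\rfloor,\qquad t=2^h,$$

and put $k=t+1$. Let $\Phi_0(S)$ be true when $S$ contains a blocker, and let $R$ range over the candidates. By (c), no candidate is activating in $\Phi_0$. By (b), we may take $\eta=2\theta=k^{-\gamma+o(1)}$.

Let $\mu$ be the average of the $N$ priors $\mu_R$. It is admissible. By (a) and (c),

$$\Pr_\mu[\Phi_0(X)]\le t\,p^{\,s-h^{2/3}},\qquad
\Pr_\mu[\Phi_R(X)]\ge\frac{q^r}{N}\ge\frac{p^{\,s-h^{3/2}}}{N}.$$

Since $tN=2^{O(h)}$, the ratio of the second probability to the first tends to infinity. So no estimate is correct for both systems. Moreover, with posterior probability $1-o(1)$, the set $R$ is the only minimal set of $\Phi_R$ contained in $X$. A correct partial model for $\Phi_R$ must therefore contain $R$, whereas no partial model for $\Phi_0$ does.

*Part 2.* Apply Lemma 5 on two disjoint sets $U_1$ and $U_2$. On $U_1$ use $s_1=r_1=h^2$ and $t_1=2^h$. Then $\theta_1=n_02^{-h}$ and $N_1=3\cdot2^h$. On $U_2$ use

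$$s_2=\lceil h^{3/4}\rceil,\qquad r_2=\Big\lfloor\frac{h\ln2}{\ln(1/q)}\Big\rfloor,\qquad t_2=\Big\lfloor\tfrac14\,p^{-(s_2-h^{2/3})}\Big\rfloor .$$

Then $q^{r_2}\ge2^{-h}$ and $t_2=2^{\Theta(h^{3/4})}$. Also $\theta_2=p^{(1-o(1))r_2}=2^{-(\gamma-o(1))h}$.

Let $\Phi_0(S)$ be true when $S$ contains a blocker of $U_1$, or contains both a candidate of $U_1$ and a blocker of $U_2$. Let $R=R_1\cup R_2$ range over the unions of one candidate from each side. By (c), these sets are not activating in $\Phi_0$. All the systems have at most

$$k=t_1+N_1t_2+1=2^{(1+o(1))h}$$

minimal sets, and $k\ge4\cdot2^h$. A non-activating state of $\Phi_0$ that contains some $R$ contains no blocker on either side. So we may take $\eta=4\theta_1\theta_2=k^{-\gamma-1+o(1)}$.

It remains to show that $R$ is $(1/k)$-significant in $\Phi_R$. We use the prior $\mu_R$. Every activating state contains a blocker or a candidate of $U_1$. By (c), for large $h$,

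$$\Pr[\Phi_R(X)]\le\Pr[R_1\subseteq X]+(t_1+N_1)\,p^{\,h^2-h^{2/3}}\le2\Pr[R_1\subseteq X],$$

where the last step uses $\Pr[R_1\subseteq X]\ge q^{h^2}$ and $q>p$. Given $R\subseteq X$, a blocker of either side occurs with probability at most $t_1p^{\,h^2-h^{2/3}}+1/4\le1/2$. If none occurs, then $R$ is the only minimal set in $X$. Its share is therefore at least $q^{r_2}/4\ge2^{-h}/4\ge1/k$. □

On these instances $m=O(n)=k^{o(1)}$. So Theorem 3 matches Theorem 2, up to a factor $k^{o(1)}$, at $\delta=1/2$ and, when $\gamma>1$, at $\delta=1/k$.

## 6 USING THE MODEL

Take the diagnostic reading of $\Phi$, and let $L$ be $\varepsilon$-useful. A diagnoser that relies on $L$ predicts a failure exactly when the faulty components include a member of $L$. Every failure it predicts is real. Under any admissible prior, the failure probability of the model is between $1-\varepsilon$ and $1$ times the true one.

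The posterior of the model is the true posterior conditioned on an event of probability at least $1-\varepsilon$. The two therefore differ by at most $\varepsilon$ on every question about the faults, such as whether a given component is broken. The prior may be chosen after $L$ is known and revised later, with no further trials, as long as it remains admissible.

The same algorithm applies when a system description is available. Let $\Phi(S)$ say that the description and the observation are consistent with all components outside $S$ being healthy. Then $\mathcal M$ is the family of minimal diagnoses (Reiter, 1987), and a trial is one consistency check. The posterior in this case is the prior conditioned on $X$ being a diagnosis. The bound on the number of checks does not involve the number of conflict sets.

Diagnoses are also ranked by cost. One list can contain the exact optima for a whole class of cost functions, which need not be additive.

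**Corollary 2.** *Suppose that Assumption 1 holds, $|\mathcal M|\le k$ and $k\ge2$. Let numbers $\gamma\ge1$ and $z_v\ge1$ be given, and consider all cost functions $f$ that satisfy*

$$z_v\le f(S\cup\{v\})-f(S)\le\gamma z_v\qquad\text{whenever } v\notin S .$$

*In an expected $(4k)^\gamma\cdot\mathrm{poly}(n,\gamma,\sum_vz_v)$ trials and time, one can find a partial model that, with probability at least $0.9$, contains every cheapest activating set of every such $f$.*

*Proof.* Write $z(S)=\sum_{v\in S}z_v$. A cheapest activating set $R$ is minimal, since $f$ is strictly increasing. For any other $T\in\mathcal M$,

$$z(R\setminus T)\le f(R)-f(R\cap T)\le f(T)-f(R\cap T)\le\gamma\,z(T\setminus R).$$

Put $\lambda=\ln(4k)$ and $\gamma'=\gamma+1/\lambda$. Use the bounds $q_v=e^{-\lambda^2z_v}$ and $p_v=q_v^{\gamma'}$, whose spread is $\gamma'$. Under the independent prior with probabilities $q_v$ on $R$ and $p_v$ elsewhere,

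$$\frac{\Pr[T\subseteq X]}{\Pr[R\subseteq X]}=e^{\lambda^2(z(R\setminus T)-\gamma'z(T\setminus R))}\le e^{-\lambda z(T\setminus R)}\le\frac1{4k}.$$

The other sets thus have total share at most $1/4$, so $R$ is $(1/2)$-significant. Apply Theorems 1 and 2, noting that $(4k)^{\gamma'}=e\,(4k)^\gamma$. □

## 7 SUMMARY AND FUTURE WORK

We studied how much of a monotone system must be identified in order to diagnose it under an unknown prior with bounded conditional fault probabilities. Given a bound $k$ on the number of minimal sets, and for any fixed spread $\gamma$, a randomized depth-first search finds in polynomial time one partial model that is accurate for all these priors, including dependent ones. For listing the significant sets, its exponents are optimal: $\gamma$ at share $1/2$, and $\gamma+1$ at share $1/k$ when $\gamma>1$.

We did not determine the exact exponent for finding an $\varepsilon$-useful model. For fixed $\varepsilon\le1/2$ it lies between $\gamma$ and $\gamma+1$. By Theorem 3, when $\gamma>1$ a smaller exponent than ours would require skipping some sets of share $1/k$.

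Two other directions remain. Our guarantee conditions on a monotone observation, and does not cover observations in which some actions fail while others succeed. We also count all trials equally, whereas Sadov *et al.* (2010) point out that failed actions may damage the system.
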